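# A truncation strategy for minimal residual methods with a worst-case optimal singular value bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a bounded invertible operator on a Hilbert space, $\lambda\ne0$ a given shift, and $\sigma_1\ge\sigma_2\ge\cdots$ the singular values of $I-\lambda A^{-1}$. We construct a truncated minimal residual method which retains a correction space of dimension $k$, stores $3k+O(1)$ vectors, and needs one product with $A$ per step and none with its adjoint. In exact arithmetic its residuals satisfy $\|r_n\|\le\sigma_1\cdots\sigma_k\,\sigma_{k+1}^{\,n-k}\|r_0\|$ for $n>k$ and every $r_0$. On each class of matrices defined by upper bounds on $\sigma_1,\dots,\sigma_{k+1}$, the method has at every step the same worst-case residual as unrestarted GMRES. A variant which selects the shift itself converges with asymptotic factor at most $\sigma_{k+1}(I-A)$ whenever this number is less than one. Given a bound on $\|A\|$, this yields a transpose-free method with the same storage which converges for every nonsingular matrix whose Hermitian part has at most $k$ nonpositive eigenvalues. In contrast, GMRES with any fixed restart length, augmented by invariant subspaces of any fixed dimension, can stall although $\sigma_2(I-A)$ is arbitrarily small.

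*MSC:* 65F10

*Keywords:* Krylov subspace methods; Restarted GMRES; Truncation; Deflation; Subspace recycling; Singular values

## 1. Introduction

The cost of solving a non-Hermitian linear system

$$Ax=b,\qquad A\text{ nonsingular},\tag{1}$$

by GMRES [20] grows with every step. Short recurrences which avoid this growth are available only for operators with special structure [3,10]. In practice one therefore restarts or truncates the iteration and keeps a small subspace in the hope of preserving the convergence of the full method.

Eiermann, Ernst and Schneider [7] analyzed the two main ways of choosing this subspace. The first uses approximate eigenvectors, either to augment the Krylov space (Morgan [16,17]) or to build a preconditioner [2,9,13]. The second, due to de Sturler [25], selects the subspace by means of canonical angles. The results in [7] describe the effect of an exactly invariant subspace and the optimality of a single truncation. Quantitative bounds are also known for suitable deflation spaces computed in advance, see Spillane and Szyld [24] and the survey [23]. These results leave open whether a method which has to *find* its subspace during the iteration will converge. The classical guarantee for short cycles [8] requires a definite Hermitian part, and we know of no selection strategy which has been shown to remove this restriction for general nonnormal operators.

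For unrestarted GMRES there is a bound which needs neither definiteness nor normality. For every $\lambda\in\mathbb C$,

$$\|r_n^{\rm GMRES}\|\le\sigma_1\sigma_2\cdots\sigma_n\,\|r_0\|,\qquad \sigma_j:=\sigma_j(I-\lambda A^{-1}).\tag{2}$$

This estimate goes back to Moret [15], see also [6]; the form (2) is Lemma 4.3 of Blechta [5]. Suppose that $k$ singular values are large and the others are close to some $\rho<1$. Then (2) predicts an initial delay followed by convergence with factor $\rho$. Applied to one cycle of the restarted method GMRES($m$), it guarantees progress only if $m$ exceeds the whole delay, which is about $k+\log(\sigma_1\cdots\sigma_k)/\log(1/\rho)$.

The purpose of this paper is to show that a retained space of dimension $k$ suffices, however large $\sigma_1,\dots,\sigma_k$ are and however close $\rho$ is to one. For a given shift $\lambda$ we construct a truncated minimal residual (MR) method with

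$$\|r_n\|\le\prod_{j=1}^n\sigma_{\min\{j,k+1\}}\,\|r_0\|\qquad(n=1,2,\dots).\tag{3}$$

If nothing but upper bounds on $\sigma_1,\dots,\sigma_{k+1}$ is known, no Krylov subspace method admits a better estimate, apart from the trivial bound $\|r_0\|$.

The method truncates by singular vectors. These have been considered for deflation before [1,21], and singular value decompositions are used to limit storage in [19,25]. The additional ingredient is the choice of the new correction direction, which is determined by an orthogonality condition against the retained space. This resembles the choice in IDR($s$) [22], where the test space is fixed in advance. The condition allows the determinant argument behind (2) to be continued through a truncation.

Throughout, $A$ is a bounded operator with bounded inverse on a complex Hilbert space $\mathscr H$ of finite or infinite dimension, and arithmetic is exact. Section 2 describes the method and proves (3), and Section 3 shows that (3) is sharp. In Section 4 we let the method choose the shift, and we treat sequences of linear systems. Section 5 compares the results with deflation and applies them to operators with indefinite Hermitian part.

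## 2. A truncated minimal residual method

### 2.1. Definitions and basic facts

The singular values of a bounded operator $T$ are understood as the approximation numbers $\sigma_j(T):=\inf\{\|T-R\|:\operatorname{rank}R<j\}$. For a matrix these are the usual singular values, followed by zeros. The definition implies

$$\sigma_j(T|_{\mathscr S})\le\sigma_j(T),\qquad \sigma_j(T+T')\le\sigma_j(T)+\|T'\|\tag{4}$$

for every closed subspace $\mathscr S$. It also implies that $\sigma_{k+1}(T)\le\rho$ if $\|Tu\|\le\rho\|u\|$ on a closed subspace of codimension at most $k$.

We write $P_{\mathscr S}$ for the orthogonal projection onto $\mathscr S$. If $\mathscr S$ has the orthonormal basis $u_1,\dots,u_d$, we set

$$\operatorname{vol}(T,\mathscr S):=\prod_{j=1}^d\sigma_j(T|_{\mathscr S})=\big(\det[(Tu_i,Tu_j)]\big)^{1/2},$$

with value one for $d=0$. For a unit vector $u\perp\mathscr S$, the Gram determinant satisfies

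$$\operatorname{vol}(T,\mathscr S+\operatorname{span}\{u\})=\operatorname{vol}(T,\mathscr S)\,\operatorname{dist}(Tu,T\mathscr S).\tag{5}$$

Now fix $\lambda\neq0$ and let

$$E:=I-\lambda A^{-1},\qquad\sigma_j:=\sigma_j(E).$$

As in [7], a finite-dimensional *correction space* $\mathscr C$ is associated with the *approximation space* $\mathscr W=A\mathscr C$. Since $EAc=Ac-\lambda c$, the action of $E$ on $\mathscr W$ is known without solving any equation. For $j\le\dim\mathscr C$ we define

$$\theta_j(\mathscr C):=\sigma_j(E|_{A\mathscr C})=\max_{\substack{\mathscr S\subset\mathscr C\\ \dim\mathscr S=j}}\ \min_{0\ne c\in\mathscr S}\frac{\|Ac-\lambda c\|}{\|Ac\|}.\tag{6}$$

We measure the value of a correction space, relative to a level $\rho>0$, by

$$\Phi_\rho(\mathscr C):=\prod_{j=1}^{\dim\mathscr C}\max\{1,\theta_j(\mathscr C)/\rho\}.\tag{7}$$

By (4), $\theta_j(\mathscr C)\le\sigma_j$, and $\Phi_\rho$ does not decrease when $\mathscr C$ is enlarged.

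### 2.2. The expansion step

Let $r=b-Ax\ne0$ be orthogonal to $\mathscr W=A\mathscr C$, and let $\mathscr V:=\operatorname{span}\{r\}\oplus\mathscr W$ be the *residual space*. We select the new correction direction $c$ by the conditions

$$c\in\mathscr V\setminus\mathscr C,\qquad (A-\lambda I)c\perp(A-\lambda I)\mathscr C.\tag{8}$$

**Lemma 2.1.** *There is always a vector $c$ satisfying* (8).

**Proof.** Let $d=\dim\mathscr C$ and $\mathscr N=\mathscr C\cap\operatorname{null}(A-\lambda I)$. The orthogonality relation in (8) consists of $d-\dim\mathscr N$ linear conditions, and $\dim\mathscr V=d+1$. Its solutions in $\mathscr V$ thus form a space of dimension at least $\dim\mathscr N+1$. If a solution $c$ lies in $\mathscr C$, then $(A-\lambda I)c$ is orthogonal to itself, so that $c\in\mathscr N$. Hence some solution lies outside $\mathscr C$. □

The next lemma is the basis of all our estimates. It states that a step either reduces the residual by the factor $\rho$ or improves the correction space by the amount that is missing.

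**Lemma 2.2.** *Let $c$ satisfy* (8), *let $\mathscr C^+=\mathscr C+\operatorname{span}\{c\}$, and let $r^+=(I-P_{A\mathscr C^+})r$ be the MR residual with respect to $\mathscr C^+$. With $s:=\|r^+\|/\|r\|$ we have, for every $\rho>0$,*

$$\max\{1,s/\rho\}\;\Phi_\rho(\mathscr C)\le\Phi_\rho(\mathscr C^+).\tag{9}$$

**Proof.** Set $w=Ac$. Since $c\notin\mathscr C$, the number $\eta=\operatorname{dist}(w,\mathscr W)$ is positive, and $\hat w=(w-P_{\mathscr W}w)/\eta$ is a unit vector. Both $r$ and $\hat w$ are orthogonal to $\mathscr W$. Therefore $r^+=r-(r,\hat w)\hat w$ and

$$s=\sin\angle(r,\hat w)=\operatorname{dist}(\hat w,\operatorname{span}\{r\})=\operatorname{dist}(\hat w,\mathscr V)=\operatorname{dist}(w,\mathscr V)/\eta .$$

The first condition in (8) gives $\operatorname{dist}(w,\mathscr V)\le\|w-\lambda c\|=\|Ew\|$. The second says that $Ew\perp E\mathscr W$, so that $\|Ew\|=\operatorname{dist}(Ew,E\mathscr W)=\eta\operatorname{dist}(E\hat w,E\mathscr W)$. Together these yield

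$$s\le\operatorname{dist}(E\hat w,E\mathscr W).\tag{10}$$

Let $\mathscr W_0\subset\mathscr W$ be spanned by the right singular vectors of $E|_{\mathscr W}$ whose singular values exceed $\rho$, and let $i=\dim\mathscr W_0$. Then $\operatorname{vol}(E,\mathscr W_0)=\rho^i\Phi_\rho(\mathscr C)$. For $\mathscr S=\mathscr W_0+\operatorname{span}\{\hat w\}$ we obtain from (5) and (10)

$$\operatorname{vol}(E,\mathscr S)=\rho^i\Phi_\rho(\mathscr C)\operatorname{dist}(E\hat w,E\mathscr W_0)\ge s\,\rho^i\Phi_\rho(\mathscr C).$$

On the other hand, $\mathscr S$ is an $(i+1)$-dimensional subspace of $A\mathscr C^+$, so (4) implies

$$\operatorname{vol}(E,\mathscr S)\le\prod_{j=1}^{i+1}\theta_j(\mathscr C^+)\le\rho^{i+1}\Phi_\rho(\mathscr C^+).$$

Thus $(s/\rho)\Phi_\rho(\mathscr C)\le\Phi_\rho(\mathscr C^+)$. Since also $\Phi_\rho(\mathscr C)\le\Phi_\rho(\mathscr C^+)$, (9) follows. □

**Remark.** In unrestarted GMRES one has $\mathscr C\subset\mathscr V$, hence $E\mathscr W\subset\mathscr V$, and (10) holds for every $c\in\mathscr V\setminus\mathscr C$. Truncation generally destroys this inclusion. Morgan's method preserves it by retaining harmonic Ritz vectors (cf. [7, Sections 3.3 and 4.3]). Condition (8) makes the inclusion unnecessary, which leaves us free to retain the subspace on which $\Phi_\rho$ is largest.

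### 2.3. Truncation

Given $k\ge0$ and $x_0$, we set $r_0=b-Ax_0$ and $\mathscr C_0=\{0\}$. As long as $r_{n-1}\ne0$, step $n$ of the method TMR($k,\lambda$) consists of the following operations.

(a) Choose $c_n$ according to (8), with $r=r_{n-1}$ and $\mathscr C=\mathscr C_{n-1}$.

(b) Set $\mathscr C_n^+=\mathscr C_{n-1}+\operatorname{span}\{c_n\}$. Let $x_n$ minimize the residual norm over $x_{n-1}+\mathscr C_n^+$, and set $r_n=b-Ax_n$.

(c) If $\dim\mathscr C_n^+\le k$, set $\mathscr C_n=\mathscr C_n^+$. Otherwise choose $\mathscr C_n\subset\mathscr C_n^+$ such that $A\mathscr C_n$ is spanned by right singular vectors of $E|_{A\mathscr C_n^+}$ belonging to its $k$ largest singular values.

Since $r_n\perp A\mathscr C_n$, Lemma 2.1 shows that the method cannot break down. We write $s_n:=\|r_n\|/\|r_{n-1}\|\le1$. If the solution is reached, all later $r_n$ and $s_n$ are taken to be zero.

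By induction, $\mathscr C_n^+$ lies in the Krylov space $\mathscr K_n(A,r_0)=\operatorname{span}\{r_0,\dots,A^{n-1}r_0\}$, so that $x_n\in x_0+\mathscr K_n(A,r_0)$. The first $k+1$ iterates are those of GMRES, and TMR($0,\lambda$) is GMRES(1).

**Theorem 2.3.** *For every $r_0$ and every $\rho>0$ with $\rho\ge\sigma_{k+1}$, the reduction factors of* TMR($k,\lambda$) *satisfy*

$$\prod_{n\ge1}\max\{1,s_n/\rho\}\le\prod_{j=1}^k\max\{1,\sigma_j/\rho\}.\tag{11}$$

*In particular,* (3) *holds for all $n$, and $\limsup_{n\to\infty}s_n\le\sigma_{k+1}$.*

**Proof.** A truncation removes only the singular value $\theta_{k+1}(\mathscr C_n^+)\le\sigma_{k+1}\le\rho$, which contributes the factor one to (7). Hence $\Phi_\rho(\mathscr C_n)=\Phi_\rho(\mathscr C_n^+)$, and Lemma 2.2 gives

$$\max\{1,s_n/\rho\}\,\Phi_\rho(\mathscr C_{n-1})\le\Phi_\rho(\mathscr C_n).\tag{12}$$

We have $\Phi_\rho(\mathscr C_0)=1$, and every $\Phi_\rho(\mathscr C_n)$ is bounded by the right-hand side of (11). Multiplying the inequalities (12) proves (11).

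Now fix $n\ge1$ and let $\ell=\min\{n,k+1\}$. For $\rho>\sigma_\ell$, (11) implies

$$\frac{\|r_n\|}{\|r_0\|}=s_1\cdots s_n\le\rho^{\,n-\ell+1}\prod_{j=1}^{\ell-1}\max\{\rho,\sigma_j\},$$

and (3) follows as $\rho\downarrow\sigma_\ell$. Finally, the factors of the convergent product in (11) tend to one, so $\limsup s_n\le\rho$ for every $\rho>\sigma_{k+1}$. □

The proof covers three useful modifications.

1. Lemma 2.2 applies to any nonzero $r\perp A\mathscr C$. Hence (11) remains true if the residual is replaced by another such vector between two steps, with $s_n$ denoting the reduction achieved within step $n$. One may, for instance, insert cycles of GMRES($m$), each followed by an MR correction from $\mathscr C_n$, without losing (3).
2. One may prescribe $\rho$ instead of $k$, and discard in (c) exactly the singular values which do not exceed $\rho$. If only $k$ of the $\sigma_j$ exceed $\rho$, then $\dim\mathscr C_n\le k$ throughout and (11) holds.
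3. If $A-\lambda I$ is compact and $k$ increases to infinity during the iteration, however slowly, then $s_n\to0$. Indeed, for each $\rho>0$ the function $\Phi_\rho$ is bounded and (12) holds from some step on.

### 2.4. Implementation

We store a basis $C$ of $\mathscr C$ for which $W=AC$ is orthonormal, the blocks $W$ and $Z=AW$, and the vectors $x$, $r$ and $z=Ar$. Condition (8) asks for a solution $a$ of the homogeneous system

$$(W-\lambda C)^*\big([\,z\ \ Z\,]-\lambda[\,r\ \ W\,]\big)\,a=0,$$

which has at most $k$ equations and one more unknown than equations. Then $c=[\,r\ \ W\,]a$ and $w=Ac=[\,z\ \ Z\,]a$ are available without a product with $A$. With $h=W^*w$ and $\eta=\|w-Wh\|$, the requirement $c\notin\mathscr C$ means $\eta>0$. We compute

$$\hat w=(w-Wh)/\eta,\qquad\hat c=(c-Ch)/\eta,\qquad\alpha=(r,\hat w),$$

$$x\leftarrow x+\alpha\hat c,\qquad r\leftarrow r-\alpha\hat w,\qquad\hat z=A\hat w,\qquad z\leftarrow z-\alpha\hat z,$$

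and append $\hat c,\hat w,\hat z$ to $C,W,Z$.

To truncate, we determine an eigenvector of $(W-\lambda C)^*(W-\lambda C)$ for the smallest eigenvalue, and a Householder reflection which maps it to a multiple of the last unit vector. We multiply $C$, $W$ and $Z$ by this reflection from the right and delete their last columns.

Counting the initial product $Ar_0$, the iterate $x_n$ is obtained after $n$ products with $A$. Storage amounts to $3k+6$ vectors and a fixed amount of work space. If the small matrices of inner products are updated along with the vectors, a step requires $O(k+1)$ inner products and vector updates.

## 3. Sharpness of the bound

For $\tau_1\ge\cdots\ge\tau_{k+1}>0$, let $\mathscr A_\tau$ be the class of all nonsingular matrices, of any order, with $\sigma_j(I-\lambda A^{-1})\le\tau_j$ for $j=1,\dots,k+1$. We set $\tau_j:=\tau_{k+1}$ for $j>k+1$.

**Theorem 3.1.** *For every $n\ge1$, the supremum of $\|r_n\|/\|r_0\|$ over $A\in\mathscr A_\tau$ and $r_0\neq0$ is the same for* TMR($k,\lambda$) *and for unrestarted GMRES, namely $\min\{1,\tau_1\cdots\tau_n\}$.*

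Since GMRES minimizes the residual over $x_0+\mathscr K_n(A,r_0)$, no method with iterates in this space has a smaller worst case.

**Proof.** The GMRES residual is never larger than that of TMR($k,\lambda$), which is bounded by the stated number in view of (3) and $s_n\le1$. It remains to find examples on which GMRES comes arbitrarily close to this number. By scaling $A$ we may assume $\lambda=1$.

Choose $\gamma\in(0,1)$ such that the numbers $t_j=\gamma\tau_j$ have a product $t=t_1\cdots t_n<1$ close to $\min\{1,\tau_1\cdots\tau_n\}$. By a theorem of Horn [12] and the Schur decomposition, any $n$ positive numbers with product one are the singular values of an upper triangular matrix with unit diagonal. Let $U$ be such a matrix with singular values $1/t_1,\dots,1/t_{n-1},t/t_n$, and let $v$ be a unit right singular vector for $t/t_n$. Then

$$M=\begin{bmatrix}\beta v^*\\U\end{bmatrix}\in\mathbb C^{(n+1)\times n},\qquad\beta=\sqrt{1-t^2}\,/\,t_n,$$

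has the singular values $1/t_1,\dots,1/t_n$, because $M^*M=U^*U+\beta^2vv^*$. Moreover, $M$ is upper Hessenberg with unit subdiagonal, that is,

$$M=\begin{bmatrix}T\\0\end{bmatrix}+J,\qquad J=\begin{bmatrix}0\\I_n\end{bmatrix},$$

with an upper triangular $T\in\mathbb C^{n\times n}$.

Let $H$ denote the leading $n\times n$ block of $M$. Both $\det T$ and $\det H$ are nonzero polynomials in the entries of $T$. After an arbitrarily small change of these entries, $T$ and $H$ are therefore nonsingular.

Define $E=JM^\dagger$, where $M^\dagger$ is the pseudoinverse. The nonzero singular values of $E$ are the reciprocals of those of $M$, so $\sigma_j(E)\le\tau_j$ for all $j$ if the change of $T$ was small enough. We have

$$(I-E)M=\begin{bmatrix}T\\0\end{bmatrix},\qquad(I-E)u=u,$$

where $u\ne0$ is orthogonal to the range of $M$. The last component of $u$ does not vanish, since $H$ is nonsingular. Hence $I-E$ is onto, and $A:=(I-E)^{-1}$ belongs to $\mathscr A_\tau$.

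The first $n$ columns of $A$ form the unreduced Hessenberg matrix $MT^{-1}$. For the first unit vector $r_0=e_1$, the space $A\mathscr K_n(A,r_0)$ is thus the range of $M$. Since $[\,e_1\ \ M\,]$ is triangular with unit diagonal,

$$\|r_n^{\rm GMRES}\|=\operatorname{dist}(e_1,\operatorname{range}M)=\frac{|\det[\,e_1\ \ M\,]|}{\det(M^*M)^{1/2}}=\prod_{j=1}^n\sigma_j(E),$$

which is arbitrarily close to $t$. □

## 4. Changing the shift or the operator

### 4.1. A perturbation lemma

We now allow $\lambda$ or $A$ to change while the correction space is kept.

**Lemma 4.1.** *Let $A$ and $A'$ be invertible and $\delta=\|A'A^{-1}-I\|$. If $\Phi_\rho$ and $\Phi'_\rho$ denote the functions* (7) *for $A$ and $A'$ with the same shift, then*

$$\Phi_\rho(\mathscr C)\le(1+\delta)^{(1+1/\rho)\dim\mathscr C}\;\Phi'_\rho(\mathscr C).$$

**Proof.** From $\|A'c-Ac\|\le\delta\|Ac\|$ we obtain, for $c\ne0$,

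$$\frac{\|Ac-\lambda c\|}{\|Ac\|}\le(1+\delta)\frac{\|A'c-\lambda c\|}{\|A'c\|}+\delta.$$

By (6), $\theta_j\le(1+\delta)\theta_j'+\delta$. Each factor of $\Phi_\rho$ is therefore at most $1+\delta+\delta/\rho$ times the corresponding factor of $\Phi_\rho'$. By Bernoulli's inequality, $1+\delta+\delta/\rho\le(1+\delta)^{1+1/\rho}$. □

### 4.2. Adaptive choice of the shift

If (1) is a preconditioned system, it is natural to formulate assumptions in terms of the iteration operator $K:=I-A$. The link with $E$ is the identity

$$\|Ac-\lambda c\|^2-\rho^2\|Ac\|^2=\lambda\big(\|Kc\|^2-\rho^2\|c\|^2\big)\qquad\text{for }\lambda=1-\rho^2,\tag{13}$$

which follows by expanding both sides. It suggests the shift $1-\sigma_{k+1}(K)^2$. This number is unknown, but the iteration supplies lower bounds for $\sigma_{k+1}(K)$ at no extra cost.

The *adaptive method* TMR($k$) starts with $\rho_0=0$ and $\lambda_0=1$. In step $n$ it carries out (a) and (b) with the shift $\lambda_{n-1}$. If $\dim\mathscr C_n^+\le k$, it sets $\rho_n=\rho_{n-1}$, and otherwise

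$$\rho_n=\max\Big\{\rho_{n-1},\ \min_{0\ne c\in\mathscr C_n^+}\frac{\|Kc\|}{\|c\|}\Big\}.\tag{14}$$

It then carries out (c) with the shift $\lambda_n=1-\rho_n^2$. The minimum in (14) is obtained from the small matrices $C^*C$ and $C^*W$.

**Theorem 4.2.** *Assume $\sigma_{k+1}(I-A)<1$. For every $\rho\in(0,1)$ with $\rho\ge\sigma_{k+1}(I-A)$, the residuals of* TMR($k$) *satisfy*

$$\frac{\|r_n\|}{\|r_0\|}\le\frac{\rho^n}{(1-\rho)^{2k+2}}\prod_{j=1}^k\Big(1+\frac{\sigma_j(I-A^{-1})}{\rho}\Big).\tag{15}$$

*Moreover, $\limsup_{n\to\infty}s_n\le\sigma_{k+1}(I-A)$.*

**Proof.** The minimum in (14) is $\sigma_{k+1}(K|_{\mathscr C_n^+})$. By (4) we therefore have $\rho_n\le\rho$, and

$$1=\lambda_0\ge\lambda_1\ge\cdots\ge1-\rho^2>0.$$

Let $\Phi^{(n)}$ denote the function $\Phi_\rho$ for the shift $\lambda_n$. If a truncation occurs in step $n$, the minimizing vector in (14) satisfies $\|Kc\|\le\rho_n\|c\|$, and thus $\|Ac-\lambda_nc\|\le\rho_n\|Ac\|$ by (13). The discarded singular value is then at most $\rho_n\le\rho$. In every step, therefore,

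$$\Phi^{(n)}(\mathscr C_n)=\Phi^{(n)}(\mathscr C_n^+).$$

Replacing $\lambda_{n-1}$ by $\lambda_n$ has the same effect on (6) as multiplying $A$ by $\lambda_{n-1}/\lambda_n\ge1$. With $\mu=(k+1)(1+1/\rho)$, Lemmas 2.2 and 4.1 give

$$\max\{1,s_n/\rho\}\,\Phi^{(n-1)}(\mathscr C_{n-1})\le\Phi^{(n-1)}(\mathscr C_n^+)\le(\lambda_{n-1}/\lambda_n)^\mu\,\Phi^{(n)}(\mathscr C_n).$$

Multiplying these inequalities, we arrive at

$$\prod_{i=1}^n\max\{1,s_i/\rho\}\le(1-\rho^2)^{-\mu}\,\Phi^{(n)}(\mathscr C_n).\tag{16}$$

A comparison of power series shows that $-\log(1-\rho^2)\le-\rho\log(1-\rho)$, whence $(1-\rho^2)^{-\mu}\le(1-\rho)^{-2k-2}$. Furthermore,

$$I-\lambda_nA^{-1}=\lambda_n(I-A^{-1})+\rho_n^2I,$$

so (4) yields $\sigma_j(I-\lambda_nA^{-1})\le\sigma_j(I-A^{-1})+\rho$. Hence $\Phi^{(n)}(\mathscr C_n)$ is bounded by the product in (15), and (15) follows. Since the right-hand side of (16) is bounded independently of $n$, we also obtain $\limsup s_n\le\rho$ for every admissible $\rho$. □

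### 4.3. Sequences of linear systems

Consider $\ell$ systems with invertible operators $A_1,\dots,A_\ell$ and arbitrary right-hand sides. We solve them in turn by TMR($k,\lambda$), passing the retained space from each system to the next as in subspace recycling [18,23]. Each solve begins with an MR correction from this space, and ends as soon as its initial residual norm has been reduced by a factor $\varepsilon\in(0,1)$. Recomputing $W$, $Z$ and $z$ for a new operator costs at most $2k+1$ products.

**Theorem 4.3.** *Let $0<\rho<1$, assume $\sigma_{k+1}(I-\lambda A_i^{-1})\le\rho$ for all $i$, and set $\delta_i=\|A_{i+1}A_i^{-1}-I\|$. Then the total number of steps is at most*

$$\ell+\frac{\ell\log(1/\varepsilon)+\log\Gamma}{\log(1/\rho)},$$

*where*

$$\Gamma=\prod_{j=1}^k\max\Big\{1,\frac{\sigma_j(I-\lambda A_\ell^{-1})}{\rho}\Big\}\prod_{i=1}^{\ell-1}(1+\delta_i)^{k(1+1/\rho)}.$$

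**Proof.** Inequality (12) holds in every step. Since $\Phi_\rho$ is bounded for each operator, every solve terminates. Applying Lemma 4.1 at each change of operator, we find that the product of $\max\{1,s_n/\rho\}$ over all steps is at most $\Gamma$.

Now omit the last step of every solve, and let $N$ steps remain. By the stopping criterion, the product of their reduction factors is at least $\varepsilon^\ell$. Hence $\varepsilon^\ell\le\rho^N\Gamma$, which gives the assertion. □

The initial delay thus enters the bound only once, and each change of operator adds a term controlled by the size of the change.

## 5. Comparison with deflation

### 5.1. Low-rank preconditioners and exact deflation

The deflation preconditioners of [2,9,13] differ from the identity by an operator of low rank. Since $A$ is invertible, the definition of the singular values gives

$$\sigma_{k+1}(I-A)=\inf_{\operatorname{rank}R\le k}\|I-A(I+R)\|,$$

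and the same holds for preconditioning from the left. The factor in Theorem 4.2 is therefore the best contraction number which any such preconditioner of rank $k$ can give the Richardson iteration, even if it is constructed with complete knowledge of $A$.

Longer cycles correspond to polynomial preconditioning. Let $p$ be a polynomial of degree $m$ with $p(0)=1$, and write $B:=I-p(A)=Aq(A)$. If we apply TMR($k$) to $Bu=r_0$ with $u_0=0$ and set $x_n=x_0+q(A)u_n$, the residuals of the two systems coincide. A step now costs $m$ products with $A$, while the number of stored vectors remains $3k+O(1)$.

**Corollary 5.1.** *Let $\mathscr U$ be any $A$-invariant subspace of dimension at most $k$, and set $\mathscr T=\mathscr U^\perp$ and $A_{\mathscr T}=P_{\mathscr T}A|_{\mathscr T}$. If $B=I-p(A)$ is invertible and $\|p(A_{\mathscr T})\|<1$, then* TMR($k$) *applied to $B$ satisfies $\limsup s_n\le\|p(A_{\mathscr T})\|$.*

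**Proof.** Invariance implies $P_{\mathscr T}A=A_{\mathscr T}P_{\mathscr T}$, and hence $p(A)=p(A_{\mathscr T})P_{\mathscr T}+P_{\mathscr U}p(A)$. The last term has rank at most $k$. Thus $\sigma_{k+1}(I-B)\le\|p(A_{\mathscr T})\|$, and Theorem 4.2 applies. □

By [7, Lemma 4.3], $\|p(A_{\mathscr T})\|$ bounds the reduction in one cycle of GMRES($m$) augmented by the exact subspace $\mathscr U$. Corollary 5.1 attains this factor asymptotically without access to $\mathscr U$. The polynomial, however, has to be supplied.

### 5.2. Operators with indefinite Hermitian part

The convergence theorem of Eisenstat, Elman and Schultz [8] assumes that the Hermitian part of $A$ is positive definite. The following result admits $k$ exceptional directions. It uses the polynomial of the extragradient method [14], whose contraction estimate in the definite case is well known (cf. [26]).

**Theorem 5.2.** *Let $L\ge\|A\|$ and $0<\nu\le L$. Assume that $\operatorname{Re}(Au,u)\ge\nu\|u\|^2$ for all $u$ in a closed subspace $\mathscr S$ of codimension at most $k$. With $\omega=1/(2L)$, the method* TMR($k$) *applied to $B=\omega A(I-\omega A)$ satisfies*

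$$\frac{\|r_n\|}{\|r_0\|}\le\Big(\frac{5L}{\nu}\Big)^{2k+2}\big(8L\|A^{-1}\|\big)^k\Big(1-\frac{\nu}{5L}\Big)^n.$$

*In particular, it converges for every nonsingular matrix whose Hermitian part has at most $k$ nonpositive eigenvalues.*

**Proof.** Since $\|\omega A\|\le1/2$, the operator $B$ is invertible, with $\|B^{-1}\|\le4L\|A^{-1}\|$. Let $K=I-B$ and $\xi=\nu/L$. For $c\in\mathscr H$ set $u=(I-\omega A)c$. Then $Kc=c-\omega Au$ and $Kc-u=\omega A(c-u)$. Expanding the squares shows that

$$\|Kc\|^2=\|c\|^2-2\omega\operatorname{Re}(Au,u)-\|c-u\|^2+\|Kc-u\|^2 .$$

If $u\in\mathscr S$, it follows that

$$\|Kc\|^2\le\|c\|^2-\xi\|u\|^2-\tfrac34\|c-u\|^2.$$

By the triangle and Cauchy–Schwarz inequalities,

$$\|c\|^2\le\Big(\frac1\xi+\frac43\Big)\Big(\xi\|u\|^2+\tfrac34\|c-u\|^2\Big),$$

and the first factor is at most $7/(3\xi)$. Hence

$$\|Kc\|^2\le(1-3\xi/7)\|c\|^2\le(1-\xi/5)^2\|c\|^2$$

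on the closed subspace $(I-\omega A)^{-1}\mathscr S$, whose codimension is at most $k$.

We may therefore apply Theorem 4.2 to $B$ with $\rho=1-\xi/5\ge4/5$. Since $L\|A^{-1}\|\ge1$, each factor of the product in (15) is at most $1+\frac54(1+4L\|A^{-1}\|)\le8L\|A^{-1}\|$. This proves the estimate. For the last assertion, take for $\mathscr S$ the span of the eigenvectors of the Hermitian part with positive eigenvalues. □

The method uses only $k$ and $L$, and each step costs two products with $A$. Its rate $1-\nu/(5L)$ is of the same order as in the estimate of [4] for unrestarted GMRES in the definite case.

The hypothesis holds for some finite $k$ whenever $A$ is an invertible compact perturbation of a coercive operator. It passes, with the same $k$, $\nu$ and $L$, to every nonsingular Galerkin section of $A$. For such problems, neither the number of stored vectors nor the bound on the asymptotic rate depends on the discretization.

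### 5.3. Limitations of invariant subspaces

The eigenvalues of a matrix do not determine the convergence of full or restarted GMRES [11,27]. An example in the same spirit shows that deflation by invariant subspaces admits no analogue of Theorem 4.2, even if it is given arbitrarily more storage.

**Proposition 5.3.** *Let $0<\rho<1$ and $m,d\ge1$. There exist a bidiagonal matrix $A$ with unit diagonal and $\sigma_2(I-A)=\rho$, and a vector $r_0\ne0$, such that*

$$r_0\perp A\big(\mathscr K_m(A,r_0)+\mathscr U\big)$$

*for every $A$-invariant subspace $\mathscr U$ of dimension at most $d$.*

**Proof.** Let $N=m+d+1$ and $\gamma\ge\rho$. Define $A=I-K\in\mathbb C^{N\times N}$ by

$$Ke_1=\gamma e_2,\qquad Ke_j=\rho e_{j+1}\quad(1<j<N),\qquad Ke_N=0.$$

Then $\sigma_2(K)=\rho$. For $r_0=e_1+\sum_{i=1}^m\beta_ie_{i+1}$ with real $\beta_i$, the conditions $(K^jr_0,r_0)=\|r_0\|^2$, $j=1,\dots,m$, read

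$$\rho^{j-1}\beta_j=\frac1\gamma\Big(1+\sum_{i=1}^m\beta_i^2-\rho^j\sum_{i=1}^{m-j}\beta_i\beta_{i+j}\Big).$$

For $1/\gamma=0$ this system has the solution $\beta=0$, with a nonsingular diagonal Jacobian. By the implicit function theorem it is solvable for all sufficiently large $\gamma$.

For such a solution, $(AK^jr_0,r_0)=0$ for $j=0,\dots,m-1$, that is, $r_0\perp A\mathscr K_m(A,r_0)$. Since $A$ is similar to a single Jordan block, an invariant subspace $\mathscr U$ of dimension at most $d$ lies in the span of the last $d$ unit vectors. Thus $A\mathscr U=\mathscr U$ is orthogonal to $r_0$ as well. □

On this system GMRES($m$) never changes the initial residual, whichever invariant subspaces of dimension at most $d$ are used to augment it. By [7, Theorem 4.6], the same is true if these subspaces are used in the right preconditioner considered there. Morgan's method [16] with correction spaces of dimension $m$ stalls as well, since all of them remain within $\mathscr K_m(A,r_0)$, however the retained vectors are selected. In contrast, TMR(1) converges for every right-hand side, with asymptotic factor at most $\rho$.

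## 6. Concluding remark

For operators described by their $k+1$ leading singular values in (2), truncation to $k$ directions costs nothing in the worst case. The method finds these directions during the iteration, and it does not have to approximate an invariant subspace.

On an individual problem, full GMRES may still be much faster than (3) predicts, for example when the spectrum is real. Corollary 5.1 accounts for this only if a suitable polynomial is available. We also do not claim that $3k+O(1)$ vectors is the least storage with which (3) can be achieved. Finally, the blocks $W$ and $Z$ are updated recursively, and we have neither analyzed the effect of rounding errors nor carried out numerical experiments. Both would be needed to judge the method against established solvers in practice.
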